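# The Complexity of Reconstructing a Halfspace from its Chow Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A halfspace over the Boolean cube is determined by its Chow parameters, the correlations of its label with the constant function and with each coordinate. We settle the complexity of recovering the halfspace exactly from these numbers. The task is complete for polynomial time with a #P oracle, even when the input is promised to be valid and any circuit is accepted as output. This proves the conjecture of De, Diakonikolas, Feldman and Servedio that the problem is PP-hard. We also show that deciding whether a vector consists of the Chow parameters of a halfspace is $\mathrm{P}^{\#\mathrm P}$-complete under many-one reductions. Finally, when the uniform distribution on a subcube is mixed with polynomially many point masses, even finding a classifier with error bounded away from $1/2$ is #P-hard.

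## 1 Introduction

Many learning methods first compress their data into a few averages and then fit a model to those averages. It is often well understood when such a summary determines the model. Much less is known about the cost of computing the model from it, even for the simplest classifiers.

We study this question for linear separators. In 1961 Chow [4] proved that a halfspace $f:\{-1,1\}^n\to\{-1,1\}$ is the only Boolean function with its values of $\mathbb E[f(x)],\mathbb E[f(x)x_1],\dots,\mathbb E[f(x)x_n]$. His proof gives no algorithm, and it leads to the *Chow parameters problem*: *given these $n+1$ numbers for an unknown halfspace, find the halfspace.*

The problem was studied intensively in threshold logic in the 1960s [15]. In learning theory it is the computational core of learning halfspaces when only one attribute of each example can be observed [1, 2]. In voting theory it is the problem of designing a weighted voting game with prescribed Banzhaf indices.

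Efficient algorithms are known for the approximate version. O'Donnell and Servedio [14] gave the first approximation scheme. De, Diakonikolas, Feldman and Servedio [5] reached error $\epsilon$ in time $\tilde O(n^2)(1/\epsilon)^{O(\log^2(1/\epsilon))}$, and Diakonikolas and Kane [6] treated polynomial threshold functions. For the exact version, De et al. gave a $2^{O(n)}$-time algorithm. They left its complexity open, noting the upper bound $\mathrm{NP}^{\mathrm{PP}}$ and conjecturing PP-hardness [5, Sections 3 and 9].

The closest hardness results concern algorithms that must detect invalid inputs. Gopalan, Nisan and Roughgarden [8] showed that testing membership in the convex hull of all Chow vectors is #P-hard. Diakonikolas and Pavlou [7] proved the intractability of the inverse problem for Banzhaf and related indices, in the formulation where the algorithm must report when no solution exists. To our knowledge, no hardness result was known for the original problem, whose input really comes from a halfspace.

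Recovering a graphical model from its sufficient statistics is also known to be hard [3, 13]. In that setting, however, every interior point of a polytope is a valid input. The valid inputs of the Chow parameters problem are only the vertices of a polytope. A reduction has to write down such a vertex exactly, although computing it is #P-hard in general even when the weights are known. Moreover, the reduction must do so for a halfspace whose weights it does not know.

We construct such halfspaces, and prove the following.

- Exact reconstruction is possible in polynomial time with a #P oracle. Conversely, a single reconstruction on a valid input suffices to simulate any polynomial-time computation with a #P oracle. Under the Exponential Time Hypothesis, reconstruction requires time $2^{\Omega(n)}$.
- Recognizing the Chow vectors of halfspaces is $\mathrm P^{\#\mathrm P}$-complete under many-one reductions.
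- For simple, explicitly given non-uniform distributions, even weak approximation is #P-hard.

The proof has two ingredients. The first is a samplable distribution together with a separator whose threshold is the number of satisfying assignments of a formula. That number cancels from all the correlations of the separator with the coordinates. The second ingredient embeds samplable distributions in hyperplane sections of the cube, in such a way that the contribution of the rest of the cube can be computed exactly. It combines the usual packing of many equations into one knapsack equation [12] with a variant of the private circuits of Ishai, Sahai and Wagner [11].

Section 2 defines the problems. Section 3 treats reconstruction, Section 4 recognition, and Section 5 approximation under other distributions. We end with some open questions.

## 2 Preliminaries

Let $Q_n=\{-1,1\}^n$. For $x\in Q_n$ write $\bar x=(1,x)\in\mathbb R^{n+1}$, and let $\mathbf e_p$ denote the unit vector of coordinate $p$. We identify an affine function with its coefficient vector, so that $w(x)=\langle w,\bar x\rangle$. We put $\operatorname{sgn}0=0$. A bit $b\in\{0,1\}$ is stored in the cube as $\tilde b=2b-1$. Expectations over $Q_n$ are uniform unless stated otherwise.

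**Definition 1.** A *halfspace* is a function $f=\operatorname{sgn}w$, where $w$ is affine and does not vanish on $Q_n$. The *Chow vector* of a function $F:Q_n\to\mathbb R$ is $\chi(F)=\mathbb E[F(x)\bar x]$.

For every $h:Q_n\to[-1,1]$ and every $w$,
$$
\langle w,\chi(h)\rangle=\mathbb E[h(x)w(x)]\le \mathbb E|w(x)|, \tag{1}
$$
with equality exactly when $h=\operatorname{sgn}w$ wherever $w\neq0$. Chow's theorem follows at once.

**Definition 2.**

1. In the *reconstruction problem*, the input is promised to be $\chi(f)$ for a halfspace $f$, and the output is a weight vector for $f$. In the *improper* version, any Boolean circuit computing $f$ is accepted.
2. In the *recognition problem*, the input is a rational vector, and the task is to decide whether it is the Chow vector of a halfspace.

We write $\mathrm{FP}^{\#\mathrm P}$ and $\mathrm P^{\#\mathrm P}$ for the functions and languages computable in polynomial time with a #P oracle. Recall that $\mathrm{PP}\subseteq\mathrm P^{\mathrm{PP}}=\mathrm P^{\#\mathrm P}$. We use the following normal form for such computations.

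**Definition 3.** Let $m\ge1$ and $L=2^m$. A *counting chain* is a sequence of Boolean circuits $\varphi_1,\dots,\varphi_q$ for which the numbers
$$
N_i=\bigl|\{\xi\in\{0,1\}^m:\ \varphi_i(N_1,\dots,N_{i-1},\xi)=1\}\bigr|
$$
satisfy $0<N_i<L$. The arguments $N_1,\dots,N_{i-1}$ are written with $m$ bits each.

A polynomial-time machine with a #P oracle, together with its input, can be converted in polynomial time into a counting chain in which $N_i-1$ is the answer to the $i$-th query. Indeed, we may assume that the machine is clocked and makes exactly $q$ queries. The circuit $\varphi_i$ simulates it up to the $i$-th query, using the supplied answers. It accepts the padded witnesses of that query and one extra string. For a large enough polynomial $m$, we have $N_i<L$.

For integer-valued affine functions $\ell_1,\dots,\ell_J$ on $Q_n$, let $\operatorname{lex}(\ell_1,\dots,\ell_J)(x)$ be the sign of the first nonzero value $\ell_j(x)$, or $0$ if there is none. For any integer $M>\max_{j,x}|\ell_j(x)|$,
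$$
\operatorname{lex}(\ell_1,\dots,\ell_J)=\operatorname{sgn}\sum_{j=1}^J M^{J-j}\ell_j . \tag{2}
$$
In particular, this function is a halfspace whenever $\ell_J$ does not vanish on $Q_n$.

## 3 The Reconstruction Problem

We prove the upper bound in Section 3.1 and the matching lower bound in Section 3.2.

### 3.1 The Cutting-Plane Algorithm

Given a candidate weight vector, the algorithm asks the oracle for the Chow vector of the corresponding halfspace. If this differs from the target, the difference is used as a cutting plane.

**Theorem 1.** *There is a polynomial-time algorithm with a #P oracle that, given a rational vector $\alpha$, either returns a halfspace with Chow vector $\alpha$ or correctly reports that none exists.*

*Proof.* Suppose that $\alpha=\chi(f)$ for a halfspace $f$. The polyhedron $\{w: f(x)w(x)\ge1\text{ for all }x\}$ is nonempty and contains no line, so it has a vertex $w^*$. By Cramer's rule, the entries of $w^*$ are at most $(n+1)!$ in absolute value. Every vector in the ball $\mathcal B$ of radius $1/(n+2)$ around $w^*$ represents $f$.

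For a rational $v$, let $f_v(x)=1$ if $v(x)\ge0$ and $f_v(x)=-1$ otherwise. This is a halfspace, as one sees by slightly increasing the constant term of $v$. Each coordinate of $2^n\chi(f_v)$ is a difference of two #P values, so the oracle provides $\chi(f_v)$. If $\chi(f_v)=\alpha$, we stop. Otherwise $\Delta=\alpha-\chi(f_v)$ is nonzero, and (1) gives
$$
\langle\Delta,v\rangle\le0\le\langle\Delta,w\rangle\qquad\text{for all }w\in\mathcal B .
$$

Given such cuts, the central-cut ellipsoid method [9, Theorem 3.2.1] encloses a convex subset of the ball of radius $\rho$ in an ellipsoid of volume at most $\nu$, in time polynomial in $n$, $\log\rho$ and $\log(1/\nu)$. Take $\rho=2^{O(n\log n)}$, and take $\nu=2^{-O(n\log n)}$ smaller than the volume of $\mathcal B$. The method cannot run to completion, so it must encounter a $v$ with $\chi(f_v)=\alpha$.

For an arbitrary $\alpha$ we run the same procedure, and report that no halfspace exists if no such $v$ is encountered. ∎

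### 3.2 The Hardness of Reconstruction

**Theorem 2.** *For every $\Phi\in\mathrm{FP}^{\#\mathrm P}$ there are two polynomial-time algorithms with the following properties. The first maps an input $I$ to the Chow vector of a halfspace $f_I$. The second computes $\Phi(I)$ from $I$ and black-box access to $f_I$.*

*Consequently, reconstruction is #P-hard, even in the improper version. Moreover, deciding the value $f(x)$, given $\chi(f)$ and a single point $x$, is PP-hard under many-one reductions.*

The proof rests on three lemmas. The first shows how a count can determine a threshold while leaving no trace in the correlations.

Let $\psi:\{0,1\}^m\to\{0,1\}$ be a circuit, let $L=2^m$, and let $\xi,\xi'$ be independent uniform strings. We draw bits $t,z$ and numbers $a,b\in\{0,\dots,L-1\}$ in one of three ways.

- *Type 1 (probability $1/2$).* Here $z=0$, and $t,a,b$ are independent and uniform.
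- *Type 2 (probability $1/4$).* Here $z=0$, $a=b$ is uniform, and $t=\psi(\xi)$.
- *Type 3 (probability $1/4$).* Here $z=1$, $a=b$ is uniform, and $t=1-\psi(\xi)(1-\psi(\xi'))$.

Let $a_i,b_i$ be the binary digits of $a,b$, and put
$$
u=L(t+z)+a-b,\qquad V=(1,\tilde t,\tilde z,\tilde a_0,\dots,\tilde a_{m-1},\tilde b_0,\dots,\tilde b_{m-1}).
$$
Then $u=U(V)$ for the linear function
$$
U(V)=\frac L2\,(2V_0+V_t+V_z)+\sum_{i=0}^{m-1}2^{i-1}(V_{a_i}-V_{b_i}),
$$
where $V_0$ is the first entry of $V$. This function is integer-valued on all of $Q_{2m+3}$.

**Lemma 1.** *Suppose that $\psi$ has $N$ satisfying assignments, where $0<N<L$. Then $\Pr[u=N]=1/(4L)$ and*
$$
\mathbb E[\operatorname{sgn}(u-N)\,V]=\gamma:=\Bigl(\tfrac14,\ \tfrac34,\ \tfrac14,\ \bigl(\tfrac{2^i}{4L}\bigr)_{i<m},\ \bigl(-\tfrac{2^i}{4L}\bigr)_{i<m}\Bigr).
$$
*In particular, neither quantity depends on $N$.*

*Proof.* Write $p=N/L$ and $\sigma=\operatorname{sgn}(u-N)$. We first condition on Type 1.

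Let $0\le j\le L$. For each $b$, exactly one pair $(t,a)$ satisfies $Lt+a=b+j$. Hence $\Pr[u=j]=1/(2L)$. Given $u=j$, each of $b$ and $a=(b+j)\bmod L$ is uniform, and $t=1$ with probability $j/L$.

The remaining cases are $u>L$, which means $t=1$ and $a>b$, and $u<0$, which means $t=0$ and $a<b$. Each has probability $(L-1)/(4L)$, and $\sigma=\tilde t$ in both. Therefore
$$
\mathbb E\sigma=\frac{(L-N)-N}{2L}=\frac12-p
$$
and
$$
\mathbb E[\sigma\tilde t]=\frac{L-1}{2L}+\frac1{2L^2}\sum_{j=0}^L\operatorname{sgn}(j-N)(2j-L)
=\frac{L-1}{2L}+\frac{2N(L-N)+L}{2L^2}=\frac12+p(1-p).
$$

The levels $0\le u\le L$ contribute nothing to $\mathbb E[\sigma\tilde a_i]$, so this expectation equals $\frac12\mathbb E[\operatorname{sgn}(a-b)\tilde a_i]$. The only contribution to the latter comes from the event that $i$ is the highest position at which $a$ and $b$ differ. That event has probability $2^i/L$, and on it $\operatorname{sgn}(a-b)=\tilde a_i$. The calculation for $\tilde b_i$ is the same, with the opposite sign.

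In Type 2 we have $u=Lt$, so $\sigma=\tilde t$. In Type 3 we have $u\ge L$, so $\sigma=1$. In both types $u\ne N$, and $a=b$ is independent of $\sigma$. The conditional expectations are thus as follows.

| Type | $\sigma$ | $\sigma\tilde t$ | $\sigma\tilde z$ | $\sigma\tilde a_i$ | $\sigma\tilde b_i$ |
|---|---|---|---|---|---|
| 1 | $\frac12-p$ | $\frac12+p(1-p)$ | $p-\frac12$ | $\frac{2^i}{2L}$ | $-\frac{2^i}{2L}$ |
| 2 | $2p-1$ | $1$ | $1-2p$ | $0$ | $0$ |
| 3 | $1$ | $1-2p(1-p)$ | $1$ | $0$ | $0$ |

Averaging the rows with weights $\frac12,\frac14,\frac14$ gives $\gamma$. ∎

The second lemma transfers a samplable distribution to the uniform cube. The size of a circuit counts its inputs, gates and outputs.

**Lemma 2.** *Let $\mathcal C$ be a circuit that maps uniform random bits to a vector $y\in Q_r$ with $\mathbb Ey=0$. In polynomial time one can construct a dimension $n=O(\operatorname{size}\mathcal C)$, integer-valued affine functions $\ell_1,\dots,\ell_K$ on $Q_n$, and distinct coordinates $s(1),c(1),\dots,s(r),c(r)$ with the following properties. Put*
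$$
P=\{x:\ell_1(x)=\dots=\ell_K(x)=0\},\qquad y(x)=(x_{s(1)},\dots,x_{s(r)}),\qquad d_v=2\mathbf e_{s(v)}-\mathbf e_{c(v)}.
$$

*(a) The set $P$ has measure $4^{-K}$. For $x$ uniform on $P$, the vector $y(x)$ is distributed as the output of $\mathcal C$. Given an input of $\mathcal C$, one can compute a point $x\in P$ for which $y(x)$ is the corresponding output.*

*(b) For $x$ uniform on $P$, we have $\mathbb E[\bar x\mid y]=\mathbb E[\bar x]+\frac12\sum_v y_vd_v$. Also, $\langle\ell_j,d_v\rangle=0$ for all $j$ and $v$.*

*(c) The Chow vector of $R=\operatorname{lex}(\ell_1,\dots,\ell_K)$ can be computed in polynomial time.*

*Proof.* We may assume that $\mathcal C$ consists of NAND gates and, by adding double negations, that its outputs are distinct gates. We identify each output index $v$ with its gate.

We simulate $\mathcal C$ by a network of *half-adders*. A half-adder reads two bits $A,B$, each an existing wire or the constant $1$. It creates two new wires, the sum $S=A\oplus B$ and the carry $C=AB$. Wires not created by a half-adder are *sources*. In a *random run* of the network, the sources are independent uniform bits.

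*The network.* Each node $v$ of $\mathcal C$ is represented by five wires $v_1,\dots,v_5$, its *shares*, whose parity is the value of $v$. We also attach to wires *labels*, which are subsets of $\{1,\dots,5\}$ of size at most two.

If $v$ is an input, its shares are sources, and $v_l$ has label $\{l\}$. If $v=\mathrm{NAND}(a,b)$, we proceed in two steps.

1. For each $(i,j)\in\{1,\dots,5\}^2$, compute $T_{ij}=a_ib_j$, except that $T_{11}=1\oplus a_1b_1$. The parity of the 25 bits $T_{ij}$ is the value of $v$. Take four new sources $T_{ij1},\dots,T_{ij4}$, and compute $T_{ij5}=T_{ij}\oplus T_{ij1}\oplus\dots\oplus T_{ij4}$ by a chain of half-adders. All wires introduced for the pair $(i,j)$ have label $\{i,j\}$.
2. For each $l$, compute $v_l=\bigoplus_{i,j}T_{ijl}$ by a chain of half-adders. All wires introduced for this chain have label $\{l\}$.

Finally, for each output $v$, a chain of four half-adders computes $v_1\oplus v_2$, then $v_1\oplus v_2\oplus v_3$, and so on. Its eight wires carry no label and form the *decoder* of $v$. The sum and carry of its last half-adder are the wires $s(v)$ and $c(v)$.

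The coordinates of $Q_n$ are the wires, of which there are $O(1)$ for each node of $\mathcal C$. Number the half-adders $1,\dots,K$ in topological order, and let
$$
\ell_j=A_j+B_j-S_j-2C_j .
$$
The equation $\ell_j=0$ holds exactly when half-adder $j$ is evaluated correctly. Thus the uniform distribution on $P$ is that of a random run, and (a) follows.

*What the wires depend on.* Fix $k\in\{1,\dots,5\}$. Call the following bits *$k$-free*: the shares $v_l$ of the inputs of $\mathcal C$ with $l\ne k$, and the bits $T_{ijl}$ of all its gates with $l\ne k$.

The input of $\mathcal C$ and the $k$-free bits together determine all the sources. They first determine the missing shares of the inputs. Then, gate by gate, they determine the bits $T_{ij}$, the missing bits $T_{ijk}$, and the shares of the gate. Their total number equals the number of sources, so the correspondence is a bijection. Hence, in a random run, the $k$-free bits are uniform, mutually independent, and independent of the input of $\mathcal C$. In particular they are independent of $y$.

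We use two consequences of the construction.

- **(i)** A wire whose label avoids $k$ is an explicit function of $O(1)$ $k$-free bits. Indeed, an input share with such a label is itself $k$-free. A wire from Step 2 with label $\{l\}$ is a function of the 25 bits $T_{ijl}$. A wire from Step 1 with label $\{i,j\}$ is a function of the shares $a_i,b_j$, which have just been treated, and of the four bits $T_{ijl}$ with $l\ne k$.
- **(ii)** A wire in the decoder of $v$ is an explicit function of $y_v$ and the $k$-free bits of the gate $v$. Indeed, these bits give the four shares $v_l$ with $l\ne k$, and $y_v$ then gives $v_k$.

*Proof of (b).* By (i), every labelled wire is independent of $y$. The wires of the first three half-adders of a decoder are functions of $5$-free bits, so they too are independent of $y$.

It remains to consider $s(v)$ and $c(v)$. We have $x_{s(v)}=y_v$. The last carry is $0$ when $y_v=1$. When $y_v=-1$, it equals $v_1\oplus\dots\oplus v_4$, which is a uniform bit independent of $y$. Hence $\mathbb E[x_{c(v)}\mid y]=-(1+y_v)/2$, which proves the formula.

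The coordinates $s(v)$ and $c(v)$ occur in only one $\ell_j$, with coefficients in the ratio $1:2$. This gives the orthogonality.

*Proof of (c).* Let $P_j=\{\ell_1=\dots=\ell_j=0\}$, with $P_0=Q_n$. Then
$$
\chi(R)=\sum_{j=1}^K4^{-(j-1)}\,\mathbb E[\operatorname{sgn}(\ell_j)\,\bar x\mid P_{j-1}].
$$
On $P_{j-1}$, the sources and the wires of the first $j-1$ half-adders are distributed as in a random run. All other wires are independent uniform bits. Consider the coordinates of the $j$-th expectation.

- For a wire created after half-adder $j$, the coordinate is $0$.
- For $S_j$ and $C_j$, it is determined by the joint law of $A_j$ and $B_j$.
- For any other coordinate $\bar x_p$, including the constant one, we average over $S_j+2C_j$, which is uniform on $\{0,1,2,3\}$. The result is $\frac14\mathbb E[(2A_j+2B_j-3)\,\bar x_p]$.

It therefore suffices to compute, in a random run, the law of each wire and the joint law of any two wires of which at least one is read by a half-adder.

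Take two wires, possibly equal, that do not lie in two different decoders. Their labels, if any, contain at most four indices, so they avoid some $k$. By (i) and (ii), both wires are explicit functions of $O(1)$ $k$-free bits and at most one $y_v$. Since $\mathbb Ey_v=0$, all these variables are independent and uniform. The joint law is obtained by enumeration.

Now take wires in the decoders of two different outputs $v$ and $v'$, where the first wire is read by a half-adder. The first wire is then $v_1\oplus\dots\oplus v_l$ with $l\le4$, a nonempty parity of $5$-free bits of the gate $v$. The second is a function of $y_{v'}$ and the $5$-free bits of $v'$. So the first is uniform and independent of the second, and again the joint law is known. ∎

We now combine the two constructions. Take a counting chain $\varphi_1,\dots,\varphi_q$, and a circuit $\beta$ that maps $q$ numbers of $m$ bits and one random bit to $\{-1,1\}$. Let $\mathcal C$ be the following sampler.

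1. For $i=1,\dots,q$, draw $V_i$ as in Lemma 1, using the circuit $\psi=\varphi_i(u_1\bmod L,\dots,u_{i-1}\bmod L,\cdot)$. Put $u_i=U(V_i)$.
2. Evaluate $\beta$ on $u_1\bmod L,\dots,u_q\bmod L$ and a fresh random bit.
3. Draw independent uniform signs $\eta_1,\dots,\eta_{q+1}$. Output $y=(Y_1,\dots,Y_q,y',y'')$, where $Y_i=\eta_iV_i$, $y'=\eta_{q+1}$ and $y''=\eta_{q+1}\beta$.

Since $\mathbb Ey=0$, Lemma 2 applies. We regard functions of $y$ as functions on $Q_n$ through $y(x)$, and write $d',d''$ for the vectors $d_v$ of the last two outputs. Define the integer-valued linear functions
$$
\lambda_i=U(Y_i)-N_i\,(Y_i)_0,\qquad i=1,\dots,q .
$$
On an output of the sampler, $\lambda_i=\eta_i(u_i-N_i)$. These functions involve the unknown counts, and the reduction never computes them.

Let $Z$ be the common zero set of $\ell_1,\dots,\ell_K,\lambda_1,\dots,\lambda_q$. For an odd function $g:Q_2\to\mathbb R$, put
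$$
F_g(x)=\begin{cases}\operatorname{lex}(\ell_1,\dots,\ell_K,\lambda_1,\dots,\lambda_q)(x),&x\notin Z,\\ g(y',y''),&x\in Z.\end{cases}
$$

**Lemma 3.** *The set $Z$ is nonempty. Under the uniform distribution on $Z$, the sign $y'$ is uniform, and $y'y''$ is independent of it and distributed as $\beta(N_1,\dots,N_q,\cdot)$. One can compute in polynomial time a rational vector $\alpha^\circ$ and a rational $\theta>0$ such that, for every odd $g$,*
$$
\chi(F_g)=\alpha^\circ+\theta\,\mathbb E_Z[g\,y']\,d'+\theta\,\mathbb E_Z[g\,y'']\,d''. \tag{3}
$$

*Proof.* Let $E_i$ be the event that $u_1=N_1,\dots,u_i=N_i$, with $E_0$ the sure event. On $E_{i-1}$, the circuit used to draw $V_i$ has exactly $N_i$ satisfying assignments. By Lemma 1, $\Pr[E_i]=(4L)^{-i}$. The set $Z$ is the part of $P$ on which $E_q$ holds, which proves the first two assertions.

We have $F_g=R+\mathbf 1_P\,G$, where $G$ is the function of $y$ given by
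$$
G=\sum_{i=1}^q\eta_i\,\mathbf 1_{E_{i-1}}\operatorname{sgn}(u_i-N_i)+\eta_{q+1}\,\mathbf 1_{E_q}\,g(1,\beta).
$$
Each term is one of the signs $\eta_i$ times a quantity independent of all the signs. So $\mathbb EG=0$, and only the $i$-th term is correlated with the $i$-th block of $y$. Lemma 1 gives
$$
\mathbb E[G\,Y_i]=(4L)^{-(i-1)}\gamma,\qquad \mathbb E[G\cdot(y',y'')]=(4L)^{-q}\,\mathbb E_Z[g\cdot(y',y'')].
$$
By parts (a) and (b) of Lemma 2,
$$
\chi(F_g)=\chi(R)+\tfrac12\,4^{-K}\sum_v\mathbb E[G\,y_v]\,d_v .
$$
Let $\alpha^\circ$ be the sum of $\chi(R)$ and the terms belonging to $Y_1,\dots,Y_q$. It is computable in polynomial time by Lemma 2(c) and the formula for $\gamma$. Taking $\theta=\frac12 4^{-K}(4L)^{-q}$ gives (3). ∎

*Proof of Theorem 2.* Convert the computation of $\Phi(I)$ into a counting chain. Take $\beta\equiv1$ and $g(y',y'')=y'$. By (2),
$$
f_I:=F_g=\operatorname{lex}(\ell_1,\dots,\ell_K,\lambda_1,\dots,\lambda_q,y')
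$$
is a halfspace. By (3), its Chow vector is $\alpha^\circ+\theta(d'+d'')$, and the first algorithm outputs this vector.

The second algorithm finds the counts in order. Suppose that $N_1,\dots,N_{i-1}$ are known, and let $0\le j<L$. Choose an input of the sampler in which all the signs $\eta$ are $+1$, all blocks have Type 1 with $t=b=0$, and
$$
(u_1,\dots,u_q)=(N_1,\dots,N_{i-1},\,j,\,L-1,\dots,L-1).
$$
Compute a corresponding point $x\in P$ by Lemma 2(a). At this point, all the functions before $\lambda_i$ in the list vanish, and $\lambda_i=j-N_i$. The later $\lambda$'s are nonnegative, and $y'=1$. Hence $f_I(x)=1$ if and only if $j\ge N_i$, and binary search finds $N_i$. Once all the counts are known, the algorithm simulates the oracle machine and obtains $\Phi(I)$.

When $q=1$, the single value $f_I(x)$ tells whether a given #P count exceeds a given number. This proves the last assertion. ∎

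The reduction has linear size, which lets us compare it with the $2^{O(n)}$-time algorithm of [5].

**Corollary 1.** *Under the Exponential Time Hypothesis, there is a constant $\kappa>0$ such that improper reconstruction cannot be solved in time $O(2^{\kappa n})$. Nor can an algorithm find, for every $\epsilon>0$, a circuit with error at most $\epsilon$ in time $\mathrm{poly}(n)\,\epsilon^{-\kappa}$.*

*Proof.* By the sparsification lemma [10], the hypothesis implies that 3-SAT with $s$ variables and clauses cannot be solved in time $O(2^{\kappa' s})$, for some $\kappa'>0$. Such a formula gives a chain with $q=1$ and a sampler of size $O(s)$. Hence $n=O(s)$, and the first claim follows. For the second, take $\epsilon=2^{-n-1}$, which forces exact reconstruction, and decrease $\kappa$ if necessary. ∎

Theorem 2 also applies to polynomial threshold functions of any fixed degree $d$. Multiply $f_I$ by $d-1$ new variables. The product is a threshold function of degree $d$, and its Fourier coefficients of degree at most $d$ are the entries of $\chi(f_I)$ together with zeros.

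## 4 Recognizing Chow Vectors

In the construction above, the points of $Z$ encode the correct answers to all the oracle queries. We can therefore make the distribution on $Z$ depend on whether the machine accepts. This lets the outcome of the computation decide whether a given vector is valid.

**Theorem 3.** *The recognition problem is $\mathrm P^{\#\mathrm P}$-complete under polynomial-time many-one reductions. On negative instances, the reduction produces a vector that is not the Chow vector of any function $h:Q_n\to[-1,1]$.*

*Proof.* Membership follows from Theorem 1. For hardness, take a polynomial-time machine with a #P oracle and an input, and form their counting chain. Let $\beta$ simulate the machine with the answers encoded by its arguments. It returns $1$ if the simulation accepts, and a uniform sign otherwise. The reduction outputs
$$
\alpha=\alpha^\circ+\theta(d'+d'').
$$

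If the machine accepts, then $y''=y'$ on $Z$. With $g=y'$, the function $F_g$ is a halfspace, and $\chi(F_g)=\alpha$ by (3).

If the machine rejects, then $y'$ and $y''$ are independent uniform signs on $Z$. Take $g=y'+y''$. Then $\mathbb E_Z[gy']=\mathbb E_Z[gy'']=1$, so again $\chi(F_g)=\alpha$. By (2), there is an affine function $w$ with
$$
\operatorname{sgn}w=\operatorname{lex}(\ell_1,\dots,\ell_K,\lambda_1,\dots,\lambda_q,\,y'+y'').
$$
The product $F_g\,w$ equals $|w|$ outside $Z$ and $2|w|$ on $Z$. Since $w\neq0$ on half of $Z$,
$$
\langle w,\alpha\rangle=\mathbb E[F_g\,w]>\mathbb E|w| .
$$
By (1), no function with values in $[-1,1]$ has Chow vector $\alpha$. ∎

A *weighted voting game* is a halfspace $f$ in which all the variables have nonnegative weights. The (unnormalized) *Banzhaf index* of voter $i$ is $\mathbb E[f(x)x_i]$.

**Corollary 2.** *Deciding whether a rational vector is the vector of Banzhaf indices of a weighted voting game is $\mathrm P^{\#\mathrm P}$-hard under many-one reductions.*

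*Proof.* Map the vector $\alpha$ of Theorem 3 to $(|\alpha_0|,\dots,|\alpha_n|)$.

Suppose that $\alpha=\chi(f)$ with $f=\operatorname{sgn}w$. The function $x_0f(x_0x)=\operatorname{sgn}\sum_{i=0}^nw_ix_i$ has correlation $\alpha_i$ with $x_i$, for $0\le i\le n$. Replacing each $w_i$ by $|w_i|$ gives the required game.

Conversely, suppose that such a game exists. Negating suitable variables gives a Boolean function $h$ with $\mathbb E[hx_i]=\alpha_i$ for $0\le i\le n$. The function $x\mapsto\frac12\bigl(h(1,x)-h(-1,-x)\bigr)$ has values in $[-1,1]$ and Chow vector $\alpha$. By Theorem 3, the instance is positive. ∎

## 5 The Hardness of Approximation under Other Distributions

Under the uniform distribution, the hard part of our halfspaces occupies an exponentially small set. We now show that a simple change of distribution makes almost every label hard to predict.

Call a distribution $D$ on the cube *explicit* if it is given as a mixture, with rational weights, of the uniform distribution on one subcube and a list of point masses. Put $\chi_D(f)=\mathbb E_D[f(x)\bar x]$. The argument of (1) shows that $D$ and $\chi_D(f)$ determine a halfspace $f$ on the support of $D$.

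Either part of such a mixture is tractable by itself. The subcube is handled, to any constant accuracy, by [5, 14]. For a list of points, the labels are the unique solution of a linear program.

**Theorem 4.** *Fix $0<\epsilon<1/2$. Consider the following task: given an explicit distribution $D$ and the vector $\chi_D(f)$ of a halfspace $f$, find a circuit $h$ with $\Pr_D[h\ne f]\le\frac12-\epsilon$. Every language in $\mathrm P^{\#\mathrm P}$ can be decided in polynomial time with one call to a solver for this task.*

*Proof.* Form the counting chain of the given machine and input. Let $\beta$ return $1$ if the simulated machine accepts and $-1$ otherwise. We must find $\beta^*=\beta(N_1,\dots,N_q)$.

Take $g=y'$ and $F=F_g$. By (3),
$$
\chi(F)=\alpha^\circ+\theta d'+\beta^*\theta d''. \tag{4}
$$
We represent $F$ by the vector $w$ obtained from (2) for the list
$$
\ell_1,\dots,\ell_K,\ \lambda_1,\dots,\lambda_q,\ 2y'-\beta^*y''.
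$$
Write $d''=2\mathbf e_s-\mathbf e_c$. The $\ell_j$ are orthogonal to $d''$ by Lemma 2(b), and the $\lambda_i$ do not involve the coordinates $s$ and $c$. Hence
$$
\omega:=\langle w,d''\rangle=-2\beta^*.
$$
We shall add points of large total mass whose labels reveal $\beta^*$ and whose contribution cancels the last term of (4).

*A telescoping family of directions.* Let $H$ be a positive integer, chosen below. Add $2H+1$ coordinates, with unit vectors $\mathbf a_0,\mathbf a_1,\mathbf b_1,\dots,\mathbf a_H,\mathbf b_H$, and put $\mathbf a_{H+1}=\mathbf b_{H+1}=0$. Consider the following vectors $\delta$, with multiplicities $m_\delta$:
$$
\begin{array}{lll}
\mathbf e_s-\mathbf a_0, & \mathbf e_s-\mathbf e_c+\mathbf a_0-\mathbf a_1-\mathbf b_1, & m_\delta=1;\\[2pt]
\mathbf a_i-\mathbf a_{i+1}-\mathbf b_{i+1},\quad & \mathbf b_i-\mathbf a_{i+1}-\mathbf b_{i+1}, & m_\delta=2^{i-1}\quad(1\le i\le H).
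\end{array}
$$
All their entries lie in $\{-1,0,1\}$, and
$$
\sum_\delta m_\delta\,\delta=d'',\qquad\sum_\delta m_\delta=2^{H+1}. \tag{5}
$$

Extend $w$ by giving $\mathbf a_0$ the weight $w_s-\omega/4$, and giving $\mathbf a_i$ and $\mathbf b_i$ the weight $4^{-i}\omega$ for $1\le i\le H$. Then $\langle w,\delta\rangle=\omega/4$ for the first two vectors. For the others, $\langle w,\delta\rangle$ equals $4^{-i}\omega/2$ if $i<H$ and $4^{-H}\omega$ if $i=H$. So $\operatorname{sgn}\langle w,\delta\rangle=-\beta^*$ for every $\delta$.

*The halfspace.* For each $\delta$ add one more coordinate, private to $\delta$. Let $x_\delta^\pm$ be the point that equals $\pm\delta$ on the support of $\delta$, equals $1$ in the private coordinate of $\delta$, and equals $-1$ elsewhere. Let $Q$ be the subcube on which all the new coordinates equal $-1$.

Let $W$ be the sum of the original affine function and the terms $w_p(x_p+1)$ over all the new coordinates $p$. Choose the weight of the private coordinate of $\delta$ so that $W(x_\delta^+)+W(x_\delta^-)=0$. This choice affects neither $Q$ nor the other pairs. Since $x_\delta^+-x_\delta^-=2\delta$, we get $W(x_\delta^\pm)=\pm\langle w,\delta\rangle$.

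After a small change of its constant term, $W$ does not vanish on the cube. It then defines a halfspace $f$ with
$$
f=F\ \text{ on }Q,\qquad f(x_\delta^\pm)=\mp\beta^* .
$$

*The distribution.* Spread mass $1$ uniformly over $Q$, and put mass $\theta m_\delta/2$ on each of $x_\delta^+$ and $x_\delta^-$. By (5), the total mass is $\Lambda=1+2^{H+1}\theta$. Let $D$ be the normalized measure. Choose $H$, of polynomial size, so that $1/\Lambda\le\epsilon$. The description of $D$ does not involve $\beta^*$ or the counts.

Before normalization, $Q$ contributes (4) to the old coordinates of the Chow vector, and $-\mathbb EF=-\alpha^\circ_0$ to each new coordinate. By (5), the point masses contribute
$$
\sum_\delta\frac{\theta m_\delta}2\,(-\beta^*)\,2\delta=-\beta^*\theta d''.
$$
Thus $\Lambda\chi_D(f)$ equals $\alpha^\circ+\theta d'$ in the old coordinates and $-\alpha^\circ_0$ in the new ones. We can compute it in polynomial time and call the solver.

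The point masses have probability at least $1-\epsilon$ under $D$. Conditioned on them, the returned circuit $h$ has error at most $(\frac12-\epsilon)/(1-\epsilon)<\frac12$. The two possible values of $\beta^*$ label these points in opposite ways. So $\beta^*$ is the value whose labelling agrees with $h$ on more than half of their mass. ∎

## 6 Conclusions and Open Questions

The Chow parameters of a halfspace lose no information about it, but recovering that information is exactly as hard as counting. This remains true when the input is guaranteed to be valid and the learner may use any circuit as its hypothesis. Unless counting is easy, efficient algorithms for the uniform distribution must settle for approximation, and their guarantees cannot extend to all explicit distributions.

Our hard instances are highly structured. It would be interesting to know whether exact reconstruction is also hard on average, for example when the weights are independent Gaussian variables.

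A second question concerns other power indices. The Shapley value weights a point of the cube according to its number of positive coordinates, so the pairwise calculations of Lemma 2 no longer suffice. Is exact reconstruction from Shapley values #P-hard under the promise that a solution exists?

Finally, the distributions in Theorem 4 are mixtures of polynomially many product distributions. We do not know whether approximate reconstruction is hard for mixtures of a fixed number of them.
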